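# Logarithmic Populations Suffice: Tight Runtime Bounds for Coevolution on Reciprocal LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament UMDA is a coevolutionary algorithm that learns game strategies by self-play. Benford and Lehre showed that, with a stabilising mutation operator and a population of size $\mu=\Omega(n\log n)$, it solves the game Reciprocal LeadingOnes in $O(\mu n\log^2 n)$ evaluations. This is $O(n^2\log^3 n)$ at best, and they asked what happens for smaller populations. We prove that the same algorithm needs only $O(\mu n)$ evaluations as soon as $\mu\geqslant C\log n$, which improves the runtime guarantee to $O(n\log n)$. We also prove a matching lower bound, and show that the runtime exceeds $e^{\sqrt n}$ when $\mu$ is below a smaller multiple of $\log n$. The best runtime over all population sizes is therefore $\Theta(n\log n)$. Without the stabilising operator, every population size needs at least $n^{3/2}/\log n$ evaluations. All bounds hold with high probability.

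## 1 Introduction

A competitive coevolutionary algorithm (CoEA) judges its individuals by playing them against one another. Its population thus supplies both the candidate solutions and the opponents that expose their weaknesses. A small population makes each generation cheap, but sampling noise may then remove good strategies, or the opponents needed to recognise them. Runtime analysis can determine how small a population may safely be.

Benford and Lehre [2] introduced a combinatorial game, Reciprocal LeadingOnes (RLO), on which learning requires opponents that are both strong and varied. They analysed Tournament UMDA with a stabilising operator of constant strength $0<c\leqslant 1/600$. When $\mu$ is at least a large multiple of $n\log n$, they proved that with high probability the runtime lies between $n^2\log n$ and $\mu n\log^2n$. Their experiments with $c=1/20$ suggested growth of roughly $n^{1.54}$ for smaller populations, and they left tight bounds in that regime as an open question.

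The main contribution of this paper is an answer to that question. We keep the algorithm and the game unchanged, and allow any constant $0<c\leqslant1/20$. Below, $C$ is a sufficiently large constant depending on $c$.

**Theorem 1.1** (Theorems 4.2 and 5.2, informal version). *For $C\log n\leqslant\mu\leqslant e^{\sqrt n}$, the runtime of Tournament UMDA on* RLO *is $\Theta(\mu n)$ with high probability. In particular, $O(n\log n)$ evaluations suffice.*

This improves the best previous guarantee by a factor of order $n\log^2n$. It also closes the $\log^2 n$ gap between the bounds of [2] at $\mu=\Theta(n\log n)$. No further gain is available from tuning the population size.

**Theorem 1.2** (Theorems 5.1 and 5.2, informal version). *For every $\mu$, the runtime is $\Omega(n\log n)$ with high probability. For $\mu\leqslant(\log n)/C$, it is at least $e^{\sqrt n}$ with high probability.*

The advantage of the stabilising operator was observed experimentally in [2]. Together with Theorem 1.1, our last result proves that the advantage is at least a polynomial factor.

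**Theorem 1.3** (Theorem 5.3, informal version). *If the stabilising operator is removed, then for every $\mu$ the runtime is at least $n^{3/2}/\log n$ with high probability.*

### 1.1 Related work

Runtime analysis of competitive CoEAs began with Lehre [10]. Benford and Lehre [1] gave a bound for Tournament UMDA on arbitrary impartial games, which is $O(n^5\log^2n)$ for RLO. To our knowledge, their later bound of $O(n^2\log^3n)$ [2] is the best previously known for this algorithm and game. We follow [2] in treating the stages of the game one at a time, starting from its end.

In ordinary optimisation, estimation of distribution algorithms that resist genetic drift are known to solve LeadingOnes in $O(n\log n)$ evaluations. This was shown by Friedrich, Kötzing and Krejca [5] and by Doerr and Krejca [4]. On LeadingOnes, selection never favours a wrong bit. On RLO it can, and it also erodes the diversity of the opponents. Classical UMDA with logarithmic populations is analysed in [3, 14], and like [14] we use a sum of frequencies as a potential.

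Our lower bounds draw on three earlier ideas. Neumann, Sudholt and Witt [11] derived exponential runtimes for ant colony optimisation from frequencies that slide from the correct border to the wrong one. Sudholt and Witt [12] obtained $\Omega(n\log n)$ bounds by arguing that either progress is slow or many frequencies become stuck at the wrong border. Comparing a selected population with a neutral one, to limit the information that selection supplies, goes back to Kimura [9] (see also [7]).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. As in [2], we fix $\gamma=1/(100n)$ and put $\hat\pi(z)=\min\{1-\gamma,\max\{\gamma,z\}\}$. Constants hidden in asymptotic notation may depend on $c$.

## 2 Tournament UMDA

Every choice in RLO is between two moves, so we describe the algorithm of [2] only in that case. A *strategy* selects a move at each position that offers a choice. The state $p_t$ of the algorithm assigns *frequencies* $z$ and $1-z$ to the two moves at each such position. It defines a product distribution over strategies.

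---

**Algorithm 1** Tournament UMDA with parameters $\mu$, $\gamma$ and $c$

Set every frequency of $p_0$ to $1/2$. In generation $t=0,1,2,\dots$, do the following.

1. Independently for each $j\in[\mu]$:
   - Draw two independent strategies $x,y$ from $p_t$. Play them against each other with $x$ moving first, and let $w$ be the winner.
   - Form the *offspring* $P_{t+1}(j)$ from $w$ by independently resampling each entry uniformly with probability $cz(1-z)$, where $z$ and $1-z$ are the frequencies of $p_t$ at that position.
2. For each move, set its frequency in $p_{t+1}$ to $\hat\pi(q)$, where $q$ is the proportion of $P_{t+1}$ selecting that move.

---

The resampling step is the stabilising operator, and setting $c=0$ removes it. If a move has frequency $z$ and the winner selects it with probability $z'$, then the offspring selects it with probability
$$m(z,z')=z'+cz(1-z)(\tfrac12-z').$$
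This is increasing in $z'$, and satisfies $1-m(z,z')=m(1-z,1-z')$ and
$$1-2m(z,z')=(1-cz(1-z))(1-2z').\tag{1}$$
We write $h(z)=m(z,z)$. Since $h'\geqslant1-c/4$, the function $h$ is increasing.

## 3 Reciprocal LeadingOnes

The game has a terminal position $c_0$ and, for each $i\in[n]$, a *gadget* consisting of positions $a_i,b_i,c_i,d_i$. The legal moves are
$$c_i\to a_i\text{ or }b_i,\qquad a_i\to c_{i-1}\text{ or }d_i,\qquad b_i\to c_{i-1}\text{ or }d_i,\qquad d_i\to c_{i-1}.$$
Play starts at $c_n$, the players alternate, and whoever must move from $c_0$ loses. In gadget $i$, the player moving from $c_i$ is the *challenger* and the other is the *responder*.

We call $a_i$ and $b_i$ *response positions*, and call the move to $d_i$ an *error*. Playing an error exchanges the players' roles in the next gadget. Let $\mathrm{Opt}$ be the set of strategies that beat every opponent when moving second. By [2, Proposition 3.2], these are exactly the strategies with no error at any of the $2n$ response positions.

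Let $\alpha_i$ and $\beta_i$ be the frequencies of the errors at $a_i$ and $b_i$, and let $\rho_i$ be the frequency of the move $c_i\to a_i$. Define
$$u_i=\rho_i(1-2\alpha_i)+(1-\rho_i)(1-2\beta_i),\qquad s_i=\prod_{j\leqslant i}u_j,\qquad Z_i=\sum_{j\leqslant i}(\alpha_j+\beta_j),$$
with $s_0=1$ and $Z_0=0$. We write $\alpha_i(t)$, $s_i(t)$ and so on when the time matters. The number $s_{i-1}\in[-1,1]$ is the *signal* received by gadget $i$.

The next proposition shows that the rest of the game affects the expected update of a gadget only through its signal. It is a closed form, for RLO, of the selection formula in [1]. A direct proof is in Appendix A.

**Proposition 3.1.** *Given $p_t$, let $\bar\alpha_i,\bar\beta_i,\bar\rho_i$ be the probabilities that an offspring selects the moves with frequencies $\alpha_i,\beta_i,\rho_i$. Omitting the index $i$ and writing $s=s_{i-1}$, we have*
$$\begin{aligned}\bar\alpha&=m\big(\alpha,\ \alpha-s\rho\alpha(1-\alpha)\big),\\ \bar\beta&=m\big(\beta,\ \beta-s(1-\rho)\beta(1-\beta)\big),\\ \bar\rho&=m\big(\rho,\ \rho+s(\alpha-\beta)\rho(1-\rho)\big).\end{aligned}\tag{2}$$

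These equations are symmetric under $(\alpha,\beta,\rho)\mapsto(\beta,\alpha,1-\rho)$. We will therefore often give a calculation for $\alpha$ alone.

## 4 An upper bound for the runtime of UMDA with logarithmic populations

We measure runtime in game evaluations, as in [2].

**Definition 4.1.** *The runtime of Algorithm 1 on* RLO *is $T=\mu\cdot\min\{t\geqslant1:P_t\cap\mathrm{Opt}\neq\emptyset\}$.*

**Theorem 4.2.** *For every constant $0<c\leqslant1/20$ there exist $C$ and $n_0$ such that, whenever $n\geqslant n_0$ and $\mu\geqslant C\log n$,*
$$\mathbb P\left[T\leqslant \frac{100}{c}\,\mu n\right]\geqslant1-e^{-\mu/C}.$$

In particular, for any $K\geqslant1$, a population of size $\lceil KC\log n\rceil$ gives failure probability at most $n^{-K}$. The proof is in Appendix B, and we outline it here.

The analysis in [2] controls every frequency up to a small relative error. As frequencies can be of order $1/n$, this needs $\mu=\Omega(n\log n)$. We control individual frequencies only up to a small additive constant, and separately control the sums $Z_k$. A logarithmic population suffices for both. If the first $k$ gadgets have been learned and $Z_k\leqslant1/5$, then gadget $k+1$ receives a signal of at least $3/4$. It is then learned in constantly many generations, provided that its error frequencies are not much above $1/2$ and $\rho_{k+1}$ is bounded away from $0$ and $1$.

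There are two obstacles to maintaining this proviso. First, challengers are selected to attack the weaker response, which pushes $\rho$ towards a border. The same games also improve that response. Indeed, under a nonnegative signal and with $\alpha$ not much above $1/2$, selection alone never decreases $(1-\rho)(1-\alpha)^2$. This product is a variant of the usual Lyapunov functions for replicator dynamics [8]. It lets us keep $\rho$ in $[\frac1{16},\frac{15}{16}]$ throughout the run.

Second, noise can make some $u_j$ negative. Later gadgets are then selected for errors, and this effect might grow along the game. A significantly negative signal requires a *lag*: a gadget that receives a substantial signal but has not yet responded to it. We show that a lag at time $t+1$ implies a lag at time $t$ whose guaranteed signal is larger by a factor of $3/2$. Signals cannot exceed $1$, so going back a constant number of generations gives a contradiction.

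## 5 No population size gives a faster runtime

We begin with very small populations.

**Theorem 5.1.** *Let $0<c\leqslant1/20$ and $1\leqslant\mu\leqslant\sqrt n$, and put $\Lambda=n(c/5)^{5\mu}$. Then $\mathbb P[T\leqslant e^{\Lambda}]\leqslant e^{-\Lambda}$.*

Here $\Lambda\geqslant\sqrt n$ whenever $\mu\leqslant\log n/(10\log(5/c))$. The cause of failure is that, at any given time, some error is very likely to be shared by the whole population. Our next bound also covers intermediate and large populations.

**Theorem 5.2.** *For every constant $0<c\leqslant1/20$ there exist $\kappa>0$ and $n_0$ such that, whenever $n\geqslant n_0$ and $1\leqslant\mu\leqslant e^{\sqrt n}$,*
$$\mathbb P\big[T\leqslant\kappa n(\mu+\log n)\big]\leqslant e^{-\sqrt n}.$$

For larger $\mu$ we trivially have $T\geqslant\mu>e^{\sqrt n}$. Theorems 4.2 and 5.2 thus identify the best runtime as $\Theta(n\log n)$.

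The proof uses the fact that one game can at most double the probability of an event, relative to a run without selection. In such a run, the probability that $n$ error frequencies come close to $0$ without first coming fairly close to $1$ is $e^{-\Omega(\mu n)}$. So either $\Omega(\mu n)$ games are played, or many error frequencies approach $1$. In the latter case, when $\mu$ is logarithmic, one of them stays at the border for $\Omega(n)$ generations.

Finally, Theorem 4.2 fails without the stabilising operator.

**Theorem 5.3.** *Let $c=0$. Then, uniformly over all $\mu\geqslant1$,*
$$\mathbb P\big[T<n^{3/2}/\log n\big]=O(n^{-1/2}\log n).$$

For small $\mu$ the reason is a loss of diversity. Challengers stop visiting one response position in many gadgets, and the correct move there is forgotten. All three proofs are in Appendix C.

## 6 Concluding remarks

We have shown that stabilised Tournament UMDA solves RLO in $\Theta(n)$ generations even with a logarithmic population, and that a sufficiently small multiple of $\log n$ is not enough. The results are asymptotic. In particular, the constant $C$ produced by our proof is very large and is not a practical recommendation.

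Two questions remain. We have located the transition only up to a constant factor in $\mu$, and do not know whether it is sharp. Also, the experiments in [2] suggest that the best runtime for $c=0$ is close to quadratic, so Theorem 5.3 may not be tight.

## A Proof of Proposition 3.1

*Proof.* Let $\chi_j=-1$ if an error is played in gadget $j$, and let $\chi_j=1$ otherwise. The roles in gadget $j$ are determined by the entries of $x,y$ in higher gadgets. Conditional on those entries, $\chi_j$ has mean $u_j$.

The responder in gadget $i$ wins exactly when $\chi_i\chi_{i-1}\cdots\chi_1=1$. Given all entries in gadgets $i,\dots,n$, this has probability $(1+s\chi_i)/2$.

Fix a move in gadget $i$, with frequency $z$. Let $I_R$ and $I_C$ indicate that the strategies of the responder and the challenger, respectively, select it. Both have mean $z$, so the winner selects the move with probability
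$$\mathbb E\Big[I_R\frac{1+s\chi_i}2+I_C\frac{1-s\chi_i}2\Big]=z+\frac s2\big(\mathrm{Cov}(\chi_i,I_R)-\mathrm{Cov}(\chi_i,I_C)\big).$$
For the error at $a_i$, the two covariances are $-2\rho\alpha(1-\alpha)$ and $0$. For the error at $b_i$, they are $-2(1-\rho)\beta(1-\beta)$ and $0$. For the move $c_i\to a_i$, they are $0$ and $-2(\alpha-\beta)\rho(1-\rho)$. Applying $m$ gives (2). $\square$

## B Proof of Theorem 4.2

### B.1 Further notation

Fix $0<c\leqslant1/20$, and put
$$\theta=c/5,\qquad\zeta=c/200,\qquad D=20(1+8\log(1/\theta)).$$
Let $M$ be the least integer with $(3/2)^M\theta>1$, and define
$$\delta_M=\theta/200,\qquad\delta_k=\delta_{k+1}^{4D}/241\quad(0\leqslant k<M),\qquad\eta=\delta_0,\qquad\varepsilon=2^{-M}\theta\eta.$$
These constants depend only on $c$. They satisfy
$$\varepsilon\leqslant\theta\eta/2\leqslant\eta=\delta_0\leqslant\dots\leqslant\delta_M\leqslant10^{-4}\qquad\text{and}\qquad\varepsilon\leqslant\zeta/200.$$
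We assume that $n$ is large, and in particular that $\gamma\leqslant\varepsilon/2$.

When discussing generation $t$, primed quantities refer to $p_{t+1}$, and unprimed or barred quantities are computed from $p_t$. Let $\bar Z_k=\sum_{j\leqslant k}(\bar\alpha_j+\bar\beta_j)$. Generation $t$ is *typical* if the following hold.

**A1** For every $i\in[n]$, each of $|\alpha_i'-\bar\alpha_i|$, $|\beta_i'-\bar\beta_i|$ and $|\rho_i'-\bar\rho_i|$ is at most $\varepsilon$.

**A2** For every $k\in[n]$, $|Z_k'-\bar Z_k|\leqslant\varepsilon(1+Z_k)+1/50$.

A gadget is *safe* if the following hold.

**B1** $\alpha,\beta\leqslant\frac12+\eta$.

**B2** $(1-\rho)(1-\alpha)^2\geqslant\frac1{16}$ and $\rho(1-\beta)^2\geqslant\frac1{16}$.

A safe gadget has $\rho\in[\frac1{16},\frac{15}{16}]$ and $u\geqslant-2\eta$.

A gadget is *learned* if $\alpha,\beta\leqslant\zeta$ and $|\rho-\frac12|\leqslant\frac1{10}$. Let $\mathcal L_k$ be the set of states in which gadgets $1,\dots,k$ are learned and $Z_k\leqslant1/5$. Every state belongs to $\mathcal L_0$.

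### B.2 Probabilistic tools

We use Hoeffding's inequality and a special case of Bernstein's inequality for sub-exponential variables (see [13, Chapter 2]).

**Theorem B.1.** *There is an absolute constant $\kappa_0\in(0,\frac12]$ with the following property. Let $\overline W$ be the average of $\mu$ independent copies of a nonnegative random variable $W$, and let $0<r\leqslant1$.*

1. *If $W\leqslant1$, then each of the events $\overline W-\mathbb EW\geqslant r$ and $\overline W-\mathbb EW\leqslant-r$ has probability at most $e^{-2r^2\mu}$.*
2. *If $\mathbb Ee^W\leqslant e^6$, then $\mathbb P(|\overline W-\mathbb EW|>r)\leqslant2e^{-\kappa_0r^2\mu}$.*

### B.3 Preliminary lemmas

The first lemma is the only probabilistic step of the proof.

**Lemma B.2.** *Given any $p_t$, generation $t$ is typical with probability at least $1-8ne^{-\kappa_0\varepsilon^2\mu}$.*

*Proof.* The offspring are independent given $p_t$, and $\hat\pi$ moves each proportion by at most $\gamma\leqslant\varepsilon/2$. By Hoeffding's inequality, **A1** fails with probability at most $6ne^{-\varepsilon^2\mu/2}$.

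Fix $k$, and let $N$ be the number of errors an offspring has in gadgets $1,\dots,k$, so that $\mathbb EN=\bar Z_k$. Within these gadgets, $N$ is at most the number of errors of $x$, plus the number of errors of $y$, plus the number of resampled response positions. This upper bound is a sum of independent Bernoulli variables with total mean at most $3Z_k$. Since $e^r-1\leqslant2r$ on $[0,1]$, the variable $W=N/(1+Z_k)$ satisfies
$$\mathbb Ee^W\leqslant\exp\big(3Z_k(e^{1/(1+Z_k)}-1)\big)\leqslant e^6.$$
So the population average of $N$ is within $\varepsilon(1+Z_k)$ of $\bar Z_k$, except with probability $2e^{-\kappa_0\varepsilon^2\mu}$. That average differs from $Z_k'$ by at most $2k\gamma\leqslant1/50$. A union bound completes the proof. $\square$

**Lemma B.3.** *If generations $0,\dots,t-1$ are typical, then at time $t$ every gadget is safe and $s_i(t)\geqslant-2\theta\eta$ for all $i$.*

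We postpone the proof of Lemma B.3 to Section B.5, and first use it to establish steady progress.

**Lemma B.4.** *Let $\tau=\lfloor100/c\rfloor$. If generations $0,\dots,\tau n-1$ are typical, then $p_{\tau n}\in\mathcal L_n$.*

*Proof.* By Lemma B.3, all gadgets are safe up to time $\tau n$. Suppose that $p_t\in\mathcal L_k$ with $t<\tau n$ and $k<n$. For $j\leqslant k$ we have $0\leqslant1-u_j\leqslant1.2(\alpha_j+\beta_j)$. Hence every gadget $i\leqslant k+1$ receives a signal $s\geqslant1-1.2Z_k\geqslant3/4$. For such a gadget, (2) gives
$$\bar\alpha\leqslant\alpha\big[1-(1-\alpha)(s\rho-\tfrac c2)\big]\leqslant\alpha\big[1-(1-\alpha)(\tfrac34\rho-\tfrac1{40})\big].$$
Safety gives $\rho\geqslant1/16$ and $1-\alpha\geqslant0.499$, so $\bar\alpha\leqslant0.99\alpha$. If the gadget is learned, then $\rho\geqslant0.4$ and $1-\alpha\geqslant0.99$, so $\bar\alpha\leqslant\frac34\alpha$. The same bounds hold for $\beta$. By **A1**,
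$$\alpha'\leqslant0.99\alpha+\zeta/200,\qquad\beta'\leqslant0.99\beta+\zeta/200.\tag{3}$$
Safety also gives $\rho(1-\rho)\geqslant1/20$. So if $\alpha,\beta\leqslant\zeta$, then (1), (2) and **A1** yield
$$|\rho'-\tfrac12|\leqslant(1-\tfrac c{20})|\rho-\tfrac12|+\tfrac\zeta4+\varepsilon\leqslant(1-\tfrac c{20})|\rho-\tfrac12|+\tfrac c{400}.\tag{4}$$
By (3) and (4), any learned gadget $i\leqslant k+1$ stays learned. By **A2**,
$$Z_k'\leqslant\tfrac34\cdot\tfrac15+\tfrac65\varepsilon+\tfrac1{50}\leqslant0.18.\tag{5}$$
Thus $p_{t+1}\in\mathcal L_k$, and these estimates continue to hold in subsequent generations.

Now suppose $p_{\tau k}\in\mathcal L_k$, and follow gadget $k+1$. By (3), after $\tau_1=\lceil100\log(400/c)\rceil$ generations its error frequencies are at most $0.99^{\tau_1}+\zeta/2\leqslant\zeta$, and they remain so. By (4), after a further $\tau_2=\lceil(20/c)\log10\rceil$ generations it has
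$$|\rho-\tfrac12|\leqslant\tfrac12(1-\tfrac c{20})^{\tau_2}+\tfrac1{20}\leqslant\tfrac1{10}.$$
From then on it is learned, and (5) gives $Z_{k+1}\leqslant0.18+2\zeta\leqslant1/5$. For $c\leqslant1/20$ we have $\tau_1+\tau_2\leqslant45/c+47/c+2\leqslant\tau$. Hence $p_{\tau(k+1)}\in\mathcal L_{k+1}$, and the lemma follows by induction. $\square$

### B.4 Proof of Theorem 4.2

*Proof.* Let $C=4/(\kappa_0\varepsilon^2)$. By Lemma B.2, the probability that one of the first $\tau n$ generations is not typical is at most
$$8\tau n^2e^{-4\mu/C}\leqslant n^3e^{-4\mu/C}\leqslant e^{-\mu/C}.$$
Otherwise $p_{\tau n}\in\mathcal L_n$ by Lemma B.4. Every error frequency is then below $1-\gamma$, so it is at least the corresponding proportion in $P_{\tau n}$. Members of $P_{\tau n}$ therefore have at most $Z_n\leqslant1/5$ errors on average, and at least four fifths of them are optimal. In particular, $T\leqslant\mu\tau n\leqslant100\mu n/c$. $\square$

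### B.5 Proof of Lemma B.3

We first show that safety persists unless the signal is too negative.

**Lemma B.5.** *Suppose generation $t$ is typical. If a gadget is safe at time $t$ and receives a signal $s\geqslant-2\theta\eta$, then it is safe at time $t+1$.*

*Proof.* Replacing $s$ by $\max\{s,0\}$ changes each value in (2) by at most $\theta\eta/2$. We may therefore assume $s\in[0,1]$, provided that we allow an error of $\theta\eta$ in **A1**.

For **B1**, we have
$$\bar\alpha\leqslant h(\alpha)\leqslant h(\tfrac12+\eta)=\tfrac12+\eta-c\eta(\tfrac14-\eta^2)\leqslant\tfrac12+\eta-\theta\eta,$$
and so $\alpha'\leqslant\frac12+\eta$.

For **B2**, let $\Gamma=(1-\rho)(1-\alpha)^2$ and $\bar\Gamma=(1-\bar\rho)(1-\bar\alpha)^2$. Put $\xi=s\rho\alpha$, which lies in $[0,\frac12]$ by safety. From (2),
$$\begin{aligned}1-\bar\rho&\geqslant m\big(1-\rho,(1-\rho)(1-\xi)\big)\geqslant(1-\rho)\big[1-\xi+c\rho(\rho-\tfrac12)\big],\\ 1-\bar\alpha&=(1-\alpha)\big[1+\xi(1-c\alpha(1-\alpha))-c\alpha(\tfrac12-\alpha)\big]\geqslant(1-\alpha)(1+0.9\xi)(1-\tfrac c{16}).\end{aligned}$$
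Also, for $\xi\in[0,\frac12]$,
$$(1-\xi)(1+0.9\xi)^2=1+\xi(0.8-0.99\xi-0.81\xi^2)\geqslant1.$$

If $\rho\geqslant0.72$, then $1-\xi+c\rho(\rho-\frac12)\geqslant(1-\xi)(1+0.15c)$. Hence
$$\bar\Gamma\geqslant\Gamma(1+0.15c)(1-\tfrac c8)\geqslant\tfrac1{16}(1+\tfrac c{50}).$$
If $\rho<0.72$, then $\Gamma\geqslant0.28\cdot0.499^2>0.069$. Moreover $1-\xi+c\rho(\rho-\frac12)\geqslant1-\xi-\frac c{16}\geqslant(1-\xi)(1-\frac c8)$. Hence
$$\bar\Gamma\geqslant0.069(1-\tfrac c8)^2>0.068.$$

In both cases $\bar\Gamma\geqslant\frac1{16}+\frac c{800}$. Passing from $(\bar\rho,\bar\alpha)$ to $(\rho',\alpha')$ changes the product by at most $3\theta\eta<c/800$. This proves the first half of **B2**, and the conditions involving $\beta$ follow by symmetry. $\square$

It remains to control negative signals. By (1) and (2),
$$1-2\bar\alpha=(1-c\alpha(1-\alpha))\big(1-2\alpha+2s\rho\alpha(1-\alpha)\big).\tag{6}$$
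For $0\leqslant k\leqslant M$, a *$k$-lag at time $t$* is an index $j\in[n]$ with
$$s_{j-1}(t)\geqslant(3/2)^k\theta\qquad\text{and}\qquad u_j(t)\leqslant\delta_k.$$
By the choice of $M$, there are no $M$-lags.

**Lemma B.6.** *Let $0\leqslant k<M$. Suppose generation $t$ is typical and all gadgets are safe at times $t$ and $t+1$. If there is a $k$-lag at time $t+1$, then there is a $(k+1)$-lag at time $t$.*

*Proof.* Let $j$ be a $k$-lag at time $t+1$, and write $\lambda=(3/2)^k\theta$. Each factor of $s'_{j-1}$ has absolute value at least $\lambda>2\eta$, and is at least $-2\eta$ by safety. Therefore
$$u_l'\geqslant\lambda\qquad\text{for all }l<j.\tag{7}$$

*Step 1: $s_{j-1}\leqslant240\delta_k$.* We may assume $s_{j-1}>0$. As $u_j'\leqslant\delta_k$, by symmetry we may also assume $1-2\alpha_j'\leqslant\delta_k$. Then $1-2\bar\alpha_j\leqslant3\delta_k$ by **A1**, and (6) gives
$$1-2\alpha_j+2s_{j-1}\rho_j\alpha_j(1-\alpha_j)\leqslant4\delta_k.$$
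Together with safety, this implies $-2\delta_k\leqslant1-2\alpha_j\leqslant4\delta_k$, so $\alpha_j(1-\alpha_j)\geqslant1/5$. Using $\rho_j\geqslant1/16$, we obtain $s_{j-1}/40\leqslant6\delta_k$.

*Step 2: $Z_{j-1}\leqslant D$.* Safety gives $1-u_l'\geqslant(\alpha_l'+\beta_l')/8$. The factors in (7) are positive, so $\theta\leqslant s_{j-1}'\leqslant\exp(-Z_{j-1}'/8)$. That is, $Z'_{j-1}\leqslant8\log(1/\theta)$.

On the other hand, every safe gadget has $\bar\alpha\geqslant(1-\frac c4)(1-\rho)\alpha\geqslant\alpha/17$, and likewise $\bar\beta\geqslant\beta/17$. By **A2**,
$$Z_{j-1}'\geqslant\tfrac1{17}Z_{j-1}-\varepsilon(1+Z_{j-1})-\tfrac1{50}\geqslant\tfrac1{20}Z_{j-1}-1.$$
Combining the two bounds proves the claim.

*Step 3: some $l<j$ has $u_l\leqslant\delta_{k+1}$.* Suppose not. By concavity of the logarithm, $\log u\geqslant2(1-u)\log\delta_{k+1}$ for $u\in[\delta_{k+1},1]$. Step 2 gives $\sum_{l<j}(1-u_l)\leqslant2Z_{j-1}\leqslant2D$. Hence $s_{j-1}\geqslant\delta_{k+1}^{4D}=241\delta_k$, contradicting Step 1.

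*Step 4: this $l$ is a $(k+1)$-lag at time $t$.* By (7) and symmetry, we may assume $1-2\alpha_l'\geqslant\lambda$. Then $1-2\bar\alpha_l\geqslant\lambda-2\varepsilon>0$, and (6) gives
$$1-2\alpha_l+2s_{l-1}\rho_l\alpha_l(1-\alpha_l)\geqslant\lambda-2\varepsilon.$$
By safety, $\rho_l(1-2\alpha_l)\leqslant u_l+2\eta\leqslant3\delta_{k+1}$, so $1-2\alpha_l\leqslant48\delta_{k+1}$. Consequently
$$2s_{l-1}\rho_l\alpha_l(1-\alpha_l)\geqslant\lambda-50\delta_{k+1}\geqslant\tfrac34\lambda.$$
As $2\rho_l\alpha_l(1-\alpha_l)\leqslant\frac12$, we conclude that $s_{l-1}\geqslant\frac32\lambda$. $\square$

*Proof of Lemma B.3.* We use induction on $t$. Both conclusions hold at $t=0$. For $t\geqslant1$, safety follows from the induction hypothesis and Lemma B.5. It remains to bound the signals.

First suppose $t\leqslant M$. For $r\leqslant t$, let $\nu(r)$ be the maximum of $0$ and all the numbers $2\alpha_i(r)-1$ and $2\beta_i(r)-1$. Then $u_i(r)\geqslant-\nu(r)$ for all $i$. A negative signal has a negative factor, so also $s_i(r)\geqslant-\nu(r)$. By (6) and **A1**, we have $\nu(r+1)\leqslant2\nu(r)+2\varepsilon$ for $r<t$. Since $\nu(0)=0$, it follows that $\nu(t)\leqslant2^{t+1}\varepsilon\leqslant2\theta\eta$, as required.

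Now suppose $t>M$ and $s_i(t)<-2\theta\eta$ for some $i$. Let $j\leqslant i$ be the least index with $u_j(t)<0$. Then $s_{j-1}(t)\geqslant0$, and safety gives
$$2\theta\eta<|s_i(t)|\leqslant s_{j-1}(t)|u_j(t)|\leqslant2\eta\, s_{j-1}(t).$$
So $j$ is a $0$-lag at time $t$. Applying Lemma B.6 $M$ times produces an $M$-lag at time $t-M$, which is impossible. $\square$

## C Supplementary material to Section 5

### C.1 Two comparisons

The *neutral run* is Algorithm 1 with $w=x$ in every game, regardless of who wins. In it, the frequencies at different positions evolve independently. Each follows the *neutral chain*
$$X_{t+1}=\hat\pi\big(\mathrm{Bin}(\mu,h(X_t))/\mu\big),$$
which is symmetric under $z\mapsto1-z$.

**Lemma C.1.** *Let $0\leqslant c\leqslant1/20$. From any starting state, an event determined by the next $t$ populations has probability at most $2^{\mu t}$ times its probability in the neutral run. Moreover,*
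$$\mathbb P(P_{t+1}\cap\mathrm{Opt}\neq\emptyset\mid p_t)\leqslant2\mu e^{-Z_n(t)/2}.\tag{8}$$

*Proof.* The winner is $x$ or $y$, so its probability mass function is at most twice that of $x$. This inequality is preserved by resampling. Multiplying over the $\mu t$ offspring proves the first claim.

A neutral offspring has an error of frequency $z$ with probability $h(z)\geqslant z/2$, independently over positions. It is therefore optimal with probability at most $e^{-Z_n(t)/2}$. The factor of $2$ and a union bound give (8). $\square$

The second comparison isolates errors that selection cannot prevent. Write $z_v(t)$ for the error frequency at a response position $v$. An offspring's error at $v$ is *forced* if the entry is resampled to the error, or if it is not resampled and both $x$ and $y$ have the error. Given the past, these events are independent over all offspring and positions. When $z_v(t)=z$, each has probability
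$$z^2(1-cz(1-z))+\tfrac c2z(1-z)\ \geqslant\ \varphi(z):=\max\{cz/2,\ 3z-2\}.$$
We can generate each generation by first deciding which errors are forced, and then sampling everything else conditionally. Thus the run can be constructed from independent uniform variables $U_{t,j,v}\in[0,1]$ and further independent randomness, in such a way that
$$U_{t,j,v}\leqslant\varphi(z_v(t))\quad\Longrightarrow\quad P_{t+1}(j)\text{ has an error at }v.\tag{9}$$

### C.2 Proof of Theorem 5.1

*Proof.* For each response position $v$, define $Y_0=1/2$ and
$$Q_{t+1}=\tfrac1\mu\big|\{j:U_{t,j,v}\leqslant\varphi(Y_t)\}\big|,\qquad Y_{t+1}=\hat\pi(Q_{t+1}).$$
These $2n$ chains are independent. Since $\varphi$ is increasing, (9) gives $Y_t\leqslant z_v(t)$ by induction. If $Q_t=1$, then every member of $P_t$ has an error at $v$. We will bound $g_t=\mathbb P(Q_t=1)$ from below.

Let $L=\lceil\log_2\mu\rceil+1\leqslant\mu$, and let $k_l=\min\{2^l,\mu\}$ for $0\leqslant l<L$. From any state, one step gives $\mu Q\geqslant k_0=1$ with probability at least $c\gamma/2$. If $\mu Q\geqslant k_{l-1}$, then $Y\geqslant k_l/(2\mu)$, so $\varphi(Y)\geqslant r:=ck_l/(4\mu)$. The next step then gives $\mu Q\geqslant k_l$ with probability at least
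$$\binom\mu{k_l}r^{k_l}(1-r)^\mu\geqslant(c/4)^{k_l}e^{-ck_l/2}\geqslant(c/5)^{k_l}.$$
Put $\omega=(c/5)^{4\mu}$. As $\sum_{l\geqslant1}k_l\leqslant3\mu$, from any state we have $Q=1$ after exactly $L$ steps with probability at least $\gamma\omega$.

Since $\varphi(1-\gamma)\geqslant1-3\gamma$, the state $Q=1$ persists for $L$ steps with probability at least $1-3\gamma\mu^2\geqslant0.97$. Hence
$$g_{t+L}\geqslant g_t(1-3\gamma\mu^2)+(1-g_t)\gamma\omega\geqslant g_t(1-4\gamma\mu^2)+\gamma\omega.$$
This recurrence preserves the inequality $g_t\geqslant\omega/(4\mu^2)$. That inequality holds for $1\leqslant t\leqslant L$, because there $g_t\geqslant0.97(c/4)^\mu$. Thus, for all $t\geqslant1$,
$$g_t\geqslant\omega/(4\mu^2)\geqslant(c/5)^{5\mu}.$$
By independence, $\mathbb P(P_t\cap\mathrm{Opt}\neq\emptyset)\leqslant(1-g_t)^{2n}\leqslant e^{-2\Lambda}$. A union bound over $1\leqslant t\leqslant e^\Lambda$ proves the theorem. $\square$

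### C.3 Proof of Theorem 5.2

We use the following result of Greenberg and Mohri [6, Theorem 1]: if $B\sim\mathrm{Bin}(\mu,r)$ with $r>1/\mu$, then $\mathbb P(B\geqslant\mu r)>1/4$.

**Lemma C.2.** *Fix $0<c\leqslant1/20$ and $0<\delta\leqslant1/4$. There is $\kappa'>0$ such that, for all sufficiently large $n$ and $\mu$, the neutral chain has the following properties.*

**C1** *From any state $z\geqslant\delta/2$, the next state is below $\delta/2$ with probability at most $\omega:=e^{-c^2\delta^2\mu/32}$.*

**C2** *Started at $1/2$, it enters $[0,\delta/2)$ before $[1-\delta,1]$ with probability at most $e^{-\kappa'\mu}$.*

*Proof.* For $z\geqslant\delta/2$ we have $h(z)\geqslant h(\delta/2)\geqslant\delta/2+c\delta/8$. Hoeffding's inequality gives **C1**.

Let $H(z)$ be the probability of the event in **C2** when the chain starts at $z$. Since $h$ is increasing, copies of the chain can be coupled monotonically, so $H$ is non-increasing.

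From $z\in[\delta/2,1/2)$, the next state is at least $h(z)$ with probability greater than $1/4$. By (1), $\frac12-h(z)\leqslant(1-c\delta/4)(\frac12-z)$. A multiple of $1/\mu$ that is below $1/2$ is at distance at least $1/(2\mu)$ from it. Hence, with $L=\lceil4\log(2\mu)/(c\delta)\rceil$, the chain reaches $[1/2,1]$ within $L$ steps with probability at least $4^{-L}$.

It follows that the expected time to leave $[\delta/2,1/2)$ is at most $L4^L$. By **C1**, the chain leaves downwards with probability at most $L4^L\omega$. Using monotonicity,
$$H(z)\leqslant L4^L\omega+H(\tfrac12)\qquad\text{for all }z\geqslant\delta/2.\tag{10}$$

Next let $z>\delta$ and $B\sim\mathrm{Bin}(\mu,h(z))$, noting that $h(z)\geqslant\delta$. For $1\leqslant k\leqslant3\delta\mu/4$,
$$\frac{\mathbb P(B=k-1)}{\mathbb P(B=k)}=\frac{k(1-h(z))}{(\mu-k+1)h(z)}\leqslant\frac k{\delta\mu}\leqslant\frac34.$$
Shifting indices by $\ell=\lfloor\delta\mu/4\rfloor$ gives $\mathbb P(B<\delta\mu/2)\leqslant(3/4)^\ell\,\mathbb P(B\leqslant\delta\mu)$.

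Now start at $1/2$ and consider the first exit from $(\delta,1-\delta)$. Summing the last inequality over the time and state preceding the exit shows that it lands below $\delta/2$ with probability at most $(3/4)^\ell$. By symmetry, it lands in $[\delta/2,\delta]$ with probability at most $1/2$. By (10),
$$H(\tfrac12)\leqslant(3/4)^\ell+\tfrac12\big(L4^L\omega+H(\tfrac12)\big).$$
Since $L4^L$ is bounded by a polynomial in $\mu$, rearranging proves **C2**. $\square$

*Proof of Theorem 5.2.* If $\mu\leqslant\log n/(10\log(5/c))$, the result follows from Theorem 5.1. Assume that $\mu$ is larger. It then suffices to prove $\mathbb P[T\leqslant\mu t^*]\leqslant e^{-\sqrt n}$ for some $t^*=\Omega(n)$, which we will choose with $t^*\leqslant n$. Put $C_1=1024/c^2$ and distinguish two cases.

- **Large populations,** $\mu\geqslant C_1\log n$. Set $\delta=1/4$. Call a response position $v$ *direct* if $z_v$ enters $[0,\delta/2)$ by time $t^*$. By **C1**, this has neutral probability at most $ne^{-c^2\mu/512}\leqslant e^{-\mu/C_1}$.
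- **Intermediate populations,** $\mu<C_1\log n$. Set $\delta=1/(48C_1)$. Call $v$ *direct* if $z_v$ enters $[0,\delta/2)$ by time $t^*$ without previously entering $[1-\delta,1]$. By **C2**, this has neutral probability at most $e^{-\kappa'\mu}$.

Let $\kappa_1=\min\{\kappa',1/C_1\}$, where $\kappa'$ is the constant for $\delta=1/(48C_1)$, and take $t^*=\lfloor\kappa_1n\rfloor$. In either case, positions in the neutral run are direct independently, each with probability at most $e^{-\kappa_1\mu}$. By Lemma C.1, for large $n$,
$$\mathbb P(\text{at least }n\text{ positions are direct})\leqslant2^{\mu t^*}4^ne^{-\kappa_1\mu n}\leqslant e^{-n}.\tag{11}$$
By (8), the probability that for some $t<t^*$ we have both $Z_n(t)\geqslant\delta n/4$ and $P_{t+1}\cap\mathrm{Opt}\neq\emptyset$ is at most
$$2\mu ne^{-\delta n/8}=e^{-\Omega(n)}.\tag{12}$$

Suppose that neither of these events occurs, but $P_{t+1}$ contains an optimal strategy for some $t<t^*$. Then $Z_n(t)<\delta n/4$, so more than $3n/2$ positions have $z_v(t)<\delta/2$. More than $n/2$ of them are not direct. For large populations this is a contradiction. For intermediate populations, it means that more than $n/2$ positions have $\sigma_v<t$, where $\sigma_v$ is the first time that $z_v\geqslant1-\delta$.

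To bound this last possibility, give each position a second independent array of uniform variables $U'_{l,j,v}$. From time $\sigma_v$ onwards, use $U'_{l,j,v}$ in place of $U_{\sigma_v+l,j,v}$ in (9). This does not change the law of the run. Call $v$ *sticky* if, for all $j\in[\mu]$,
$$U'_{0,j,v}\leqslant1-3\delta\qquad\text{and}\qquad U'_{l,j,v}\leqslant1-3\gamma\quad(1\leqslant l\leqslant t^*).$$
This has probability
$$(1-3\delta)^\mu(1-3\gamma)^{\mu t^*}\geqslant e^{-6\delta\mu-6\gamma\mu t^*}\geqslant n^{-1/4}.$$
By (9), if $v$ is sticky and $\sigma_v\leqslant t<t^*$, then every member of $P_{t+1}$ has an error at $v$.

List the positions with finite $\sigma_v$ as $v_1,v_2,\dots$ in order of $\sigma_v$, breaking ties by a fixed rule. The remaining possibility requires that $v_1,\dots,v_{\lceil n/2\rceil}$ exist and that none is sticky. The existence and identity of $v_k$ are determined by the second arrays of $v_1,\dots,v_{k-1}$ together with the randomness outside all second arrays. Given this information, the second array of $v_k$ still has its original distribution. The remaining possibility therefore has probability at most
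$$(1-n^{-1/4})^{n/2}\leqslant e^{-n^{3/4}/2}.$$
Adding (11) and (12) completes the proof. $\square$

### C.4 Proof of Theorem 5.3

*Proof.* As $T\geqslant\mu$, we may assume $\mu\leqslant n^2$.

**Case 1: $\mu\geqslant\sqrt n/\log n$.** By (2) with $c=0$, and concavity of $z(1-z)$,
$$Z_n-\bar Z_n\leqslant\sum_{i=1}^n|s_{i-1}|\frac{1-u_i^2}4\leqslant\frac12\sum_{i=1}^n(|s_{i-1}|-|s_i|)\leqslant\frac12.$$
Applying $\hat\pi$ changes the sum of the error proportions by at most $1/50$ per generation.

Let $N_x,N_y,N_w$ count the errors of $x,y,w$. Given $p_t$,
$$\mathrm{Var}(N_w)\leqslant\mathbb E(N_x-Z_n)^2+\mathbb E(N_y-Z_n)^2\leqslant n.$$
So the deviations of the population's mean error count from $\bar Z_n$ are martingale differences with conditional variance at most $n/\mu$. By Kolmogorov's maximal inequality, their first $n$ partial sums all have absolute value below $n/8$, except with probability $64/\mu$.

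Since $Z_n(0)=n$, outside this event $Z_n(t)\geqslant n-0.52n-n/8\geqslant n/3$ for all $t\leqslant n$. By (8),
$$\mathbb P[T\leqslant\mu n]\leqslant64/\mu+2\mu ne^{-n/6}=O(n^{-1/2}\log n).$$

**Case 2: $\mu<\sqrt n/\log n$.** We show that, uniformly in $t\geqslant0$,
$$\mathbb P(P_{t+1}\cap\mathrm{Opt}\neq\emptyset)\leqslant e^{-\Omega(\sqrt n\log n)}.\tag{13}$$
The theorem then follows by a union bound.

Put $L_0=\lceil2\mu\log n\rceil$ and $L_1=\lceil n/\mu\rceil$, so that $\mu L_0=o(n)$ and $\mu L_1=(1+o(1))n$. By independence and symmetry, each offspring in the neutral run is optimal with probability $4^{-n}$. For $t<L_0+L_1$, Lemma C.1 therefore bounds the probability in (13) by $2^{\mu(t+1)}\mu4^{-n}\leqslant2^{-n+o(n)}$.

Now let $t\geqslant L_0+L_1$ and $t_0=t-L_1$. For the neutral chain with $c=0$, the proportions $Q_l$ before applying $\hat\pi$ satisfy
$$\mathbb E[Q_{l+1}(1-Q_{l+1})]\leqslant(1-1/\mu)\,\mathbb E[Q_l(1-Q_l)]+\gamma.$$
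After $L_0$ steps from any state, this expectation is at most $n^{-2}+\mu\gamma$. If $0<Q<1$, then $Q(1-Q)\geqslant1/(2\mu)$. So the chain then lies outside $\{\gamma,1-\gamma\}$ with probability at most $2\mu(n^{-2}+\mu\gamma)\leqslant1/4$.

Apply Hoeffding's inequality, and Lemma C.1 starting at time $t_0-L_0$. Except with probability $2^{\mu L_0}e^{-n/8}=e^{-\Omega(n)}$, at least $n/2$ gadgets have $\rho_i(t_0)\in\{\gamma,1-\gamma\}$. Condition on such a state $p_{t_0}$.

From time $t_0$, generate each entry of each sampled strategy from its own uniform variable. For each of these gadgets, consider the event that the rare move at $c_i$ is never sampled during the next $L_1$ generations. It depends only on the variables at $c_i$, and has probability at least $1-2\mu L_1\gamma\geqslant0.9$. So, except with probability $e^{-\Omega(n)}$, it occurs for at least $n/4$ gadgets. Each of them has a *hidden* response position, which no game visits during these generations.

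Condition on the variables at the positions $c_i$, which identify the hidden positions, and then on the variables at all other positions that are not hidden. This determines the winner of every game in these generations. The error frequencies at the hidden positions therefore follow independent neutral chains.

For $q\in\{0,1/\mu,\dots,1\}$ we have $\hat\pi(q)\geqslant q+\gamma(1-2\mu q)$. Hence each chain satisfies $\mathbb EX_{l+1}\geqslant(1-2\mu\gamma)\mathbb EX_l+\gamma$, which gives
$$\mathbb EX_{L_1}\geqslant\frac{1-e^{-2\mu\gamma L_1}}{2\mu}\geqslant\frac1{102\mu}.$$
Using $e^{-z/2}\leqslant1-z/4$ on $[0,1]$ and removing the conditioning, we obtain
$$\mathbb E\,e^{-Z_n(t)/2}\leqslant e^{-\Omega(n)}+\Big(1-\frac1{408\mu}\Big)^{n/4}=e^{-\Omega(\sqrt n\log n)}.$$
Together with (8), this proves (13). $\square$
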